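# On the regularity of optimal allocations of risk vectors

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we prove a regularity theorem for optimal allocations of risk vectors w.r.t. law invariant convex risk measures on $L^p_d$, $p<\infty$. In dimension $d\ge2$ an optimal contract may in general be no better than measurable. We consider a trader whose scenario measures have uniformly bounded densities, and a total risk with a density that is locally bounded below on an open set $U$. In every optimal allocation the share of this trader is a function of the total risk. On $U$ this function is locally of bounded variation and is continuous outside an $\mathcal H^{d-1}$-null set. For $d=2$ it is continuous on all of $U$. The estimates do not depend on the other traders. If all traders satisfy the density condition, then the common worst case scenario measure is absolutely continuous. Examples show that bounded densities cannot be replaced by densities in $L^b$, $b<\infty$. For $d\ge3$ neither the dimension $d-1$ nor the integrability exponent $1$ of the derivative can be improved.

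Key words: optimal risk allocations, multivariate comonotonicity, worst case scenario measure, partial regularity

AMS classification: 91G70, 49Q22, 49N60

## 1 Introduction

In this paper we study how the shares in an optimal allocation of a risk vector depend on the total risk. Let $(\Omega,\mathcal A,P)$ be an atomless standard probability space, let $1\le p<\infty$, and let $L^p_d$ be the space of $p$-integrable random vectors in $\mathbb R^d$. By a *risk measure* we mean a continuous, convex, law invariant functional $\Psi:L^p_d\to\mathbb R$ which is increasing for the componentwise order and cash invariant. The last property means that $\Psi(\xi+c)=\Psi(\xi)+\mathbf 1\cdot c$ for $c\in\mathbb R^d$, where $\mathbf 1=(1,\dots,1)$.

Suppose that $n$ traders with risk measures $\Psi_1,\dots,\Psi_n$ share a risk $X\in L^p_d$. An allocation $X=\xi_1+\dots+\xi_n$ with $\xi_i\in L^p_d$ is *optimal* if

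$$\sum_{i=1}^n\Psi_i(\xi_i)=\inf\Big\{\sum_{i=1}^n\Psi_i(\eta_i)\ \Big|\ \eta_i\in L^p_d,\ \sum_{i=1}^n\eta_i=X\Big\}.\tag{1.1}$$

By cash invariance these are exactly the Pareto optimal allocations.

For $d=1$ the form of optimal contracts is known. The improvement theorem of Landsberger and Meilijson (1994) allows one to take $\xi_i=f_i(X)$ with $0\le f_i'\le1$. Thus a small change of the total loss never causes a jump in a payment, and up to constants the contracts form a compact family. The work of Jouini et al. (2008) and Filipović and Svindland (2008) rests on this fact.

For $d\ge2$, Kiesel and Rüschendorf (2010), cited below as [KR], showed that optimal allocations are comonotone w.r.t. a common worst case scenario measure $\mu_0$. This means that $\xi_i\in\partial\varphi_i(V)$ for convex functions $\varphi_i$ and one vector $V\sim\mu_0$. In the theory of $\mu$-comonotonicity of Ekeland et al. (2012) the reference measure is assumed to be nondegenerate. The measure $\mu_0$, however, is an unknown of the problem. It may even be a point mass, and then every allocation is $\mu_0$-comonotone. Carlier et al. (2012) proved a multivariate improvement theorem in terms of weak limits of comonotone allocations, and showed that these allocations do not form a compact set. Aloqeili et al. (2014) studied the differential structure of sharing rules under smoothness assumptions. We know of no earlier multivariate substitute for the Lipschitz bound that covers, for instance, two max-correlation risk measures.

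The aim of this paper is to give such a substitute. We call a risk measure *regular* if it has a representation by scenario measures with uniformly bounded densities, or has a summand of this kind (Definition 2.1). Let $X$ have a density which is locally bounded below on an open set $U$. For every optimal allocation we prove the following.

- The share of a regular trader is $f(X)$, where $f\in BV_{\rm loc}(U)$ is continuous on $U$ outside a set of $(d-1)$-dimensional Hausdorff measure zero. So it cannot jump across any hypersurface.
- For $d=2$ the function $f$ is continuous on $U$ with an explicit modulus. This modulus and the bound on the variation do not depend on the number or the risk measures of the other traders.
- If all traders are regular, then $\mu_0$ is absolutely continuous, $\xi_i=\nabla\varphi_i(V)$, and the Jacobians of the contracts have their eigenvalues in $[0,1]$.

Without a regular trader an arbitrary bounded measurable function can occur in the unique optimal contract. With regular traders and $d\ge3$, the set of discontinuities can have dimension arbitrarily close to $d-1$. The existence of optimal allocations is not our subject; see [KR, Section 5] and Section 6.3.

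The regularity theory of Caffarelli (1992) does not apply here, since no density bounds are known in advance for $V$ or for the $\xi_i$. Our results nevertheless resemble those on strict convexity for the inequality $\det D^2u\ge1$. These are due to Alexandrov (1942) in the plane (see also Figalli and Loeper (2009)), and to Pogorelov (1978) and Mooney (2015) in higher dimensions. Our example for $d\ge3$ adapts the constructions of the last two authors.

Section 2 collects the notions that we need. In Section 3 we prove an inequality for subgradients of regular risk measures, on which all the positive results rest. Section 4 contains the regularity theorem, and Section 5 deals with the worst case scenario measure. The counterexamples are given in Section 6.

## 2 Some notions from convex analysis and mass transportation

We write $|\cdot|$, $|\cdot|_1$, $|\cdot|_\infty$ for the Euclidean, sum and maximum norms, and $q$ for the index conjugate to $p$. Densities are Lebesgue densities. For a function $\varphi$ put

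$$\delta^2_w\varphi(y)=\varphi(y+w)+\varphi(y-w)-2\varphi(y).$$

If $g$ is convex on $\mathbb R$ with slopes in an interval of length $\ell$, then

$$\int_{\mathbb R}\delta_t^2g(y)\,dy=t^2\big(g'(\infty)-g'(-\infty)\big)\le\ell t^2.\tag{2.1}$$

Let $\mu$ be the law of a vector in $L^q_d$. The max-correlation functional of Rüschendorf (2006) is

$$\Psi_\mu(\xi)=\sup_{Y\sim\mu}E\,\xi\cdot Y,\qquad \xi\in L^p_d.$$

It equals the maximum over all couplings of the two laws. A pair $(\xi,Y)$ attaining this value is *optimally coupled*. This holds if and only if $\xi\in\partial\varphi(Y)$ a.s. for some proper lsc convex $\varphi$ (Rüschendorf and Rachev (1990); Villani (2009, Theorem 5.10)). Applying this to an optimal coupling we obtain a proper lsc convex $u$, with conjugate $u^*$, such that

$$\Psi_\mu(\xi)=Eu(\xi)+\int u^*\,d\mu,\tag{2.2}$$

where both terms are finite.

For points $\omega_0,\dots,\omega_k$ and $\omega_{k+1}:=\omega_0$ define the *cycle sum*

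$$c_{\xi,Y}(\omega_0,\dots,\omega_k)=\sum_{j=0}^k\xi(\omega_j)\cdot\big(Y(\omega_j)-Y(\omega_{j+1})\big).\tag{2.3}$$

It is bilinear in $(\xi,Y)$. For $k=1$ it equals $(\xi(\omega_1)-\xi(\omega_0))\cdot(Y(\omega_1)-Y(\omega_0))$. All cycle sums are nonnegative on the set where $\xi\in\partial\varphi(Y)$.

If $V$ is a subgradient of a law invariant functional at $\xi$, then $E\,V\cdot\tilde\xi\le E\,V\cdot\xi$ for all $\tilde\xi\sim\xi$. Hence $(\xi,V)$ is optimally coupled. Monotonicity of the functional gives $V\ge0$, and cash invariance gives $EV=\mathbf 1$.

By [KR, Theorem 3.1] an allocation $(\xi_i)$ is optimal if and only if there is a $V\in L^q_d$ with $V\in\partial\Psi_i(\xi_i)$ for all $i$. The law $\mu_0$ of such a $V$ is called a *common worst case scenario measure*. There are then proper lsc convex functions $\varphi_i$ with

$$\xi_i\in\partial\varphi_i(V)\quad\text{a.s.},\qquad 1\le i\le n.\tag{2.4}$$

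Put $\psi=(\varphi_1+\dots+\varphi_n)^*$. Summing (2.4) gives $V\in\partial\psi(X)$. If $X$ has a density, it follows that

$$V=\nabla\psi(X)\quad\text{a.s.}\tag{2.5}$$

Law invariant risk measures are suprema of penalized max-correlation functionals, taken over a set of scenario measures on $\mathbb R^d_+$ (Rüschendorf (2006); [KR, (4.4)]). Our hypothesis concerns this set.

**Definition 2.1** *A risk measure $\Psi$ is $M$-regular if there is a finite functional*

$$\Psi'(\xi)=\sup_{\mu\in A}\big(\Psi_\mu(\xi)-\alpha(\mu)\big),\qquad \xi\in L^p_d,\tag{2.6}$$

*with $\alpha:A\to\mathbb R$, such that*

*1) every $\mu\in A$ is the law of a nonnegative vector in $L^q_d$ and has a density bounded by $M$,*

*2) $\Psi-\Psi'$ is convex and increasing.*

*It is regular if it is $M$-regular for some $M<\infty$.*

The basic case is $\Psi=\Psi'$. It includes all max-correlation risk measures with a bounded scenario density. Further, if $\Psi$ is regular, $\tilde\Psi$ is any risk measure and $0<\beta\le1$, then $\beta\Psi+(1-\beta)\tilde\Psi$ is regular. Thus every risk measure is a pointwise limit of regular ones.

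Subgradients of a regular risk measure need not have densities. For example, the constant $\mathbf 1$ is a subgradient of every risk measure at $0$.

## 3 An inequality for subgradients

A subgradient of (2.6) is a limit of averages of scenarios, and averaging may destroy their densities. The following consequence of the density bound survives averaging.

**Theorem 3.1 (Basic inequality)** *Let $\Psi$ be $M$-regular and $V\in\partial\Psi(\xi)$. Let $R>0$, and let $Q\subset\mathbb R^d$ be a closed axis-parallel cube of side $\ell$. Put $\kappa=2dM(2R)^{d-1}$. There are a set $\Omega_0$ of probability one and random variables $G_t\ge0$, $t>0$, with*

$$EG_t\le\kappa\,\ell\,t^2,\tag{3.1}$$

*such that for all $t>0$, $k\ge1$ and $\omega_0,\dots,\omega_k\in\Omega_0\cap\{\xi\in Q,\ |V|_1\le R\}$,*

$$t\,|\xi(\omega_k)-\xi(\omega_0)|_\infty\le2c_{\xi,V}(\omega_0,\dots,\omega_k)+G_t(\omega_0).\tag{3.2}$$

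Related estimates for a single transport problem occur in the study of stability; see Gigli (2011) for Lipschitz transport maps and Carlier et al. (2025) for Lipschitz potentials. We begin with a standard approximation of subgradients.

**Lemma 3.2** *Let $\Psi'$ be as in (2.6) and $V'\in\partial\Psi'(\xi)$. For every $\varepsilon>0$ there are finitely many $Y_m\sim\mu_m\in A$ and convex weights $\lambda_m$ with*

$$E\Big|V'-\sum_m\lambda_mY_m\Big|<\varepsilon,\qquad\sum_m\lambda_m\big(\Psi_{\mu_m}(\xi)-E\,\xi\cdot Y_m\big)<\varepsilon.$$

**Proof:** Let $\mathcal C\subset L^1_d\times\mathbb R$ consist of the pairs $(Y,s)$ with $Y\sim\mu\in A$ and $s\ge\Psi'(\xi)+\alpha(\mu)-E\,\xi\cdot Y$. Such pairs satisfy $s\ge\Psi_\mu(\xi)-E\,\xi\cdot Y\ge0$. So it suffices to show that $(V',0)$ lies in the closed convex hull of $\mathcal C$. For $\eta\in L^\infty_d$ we have

$$\sup_{(Y,s)\in\mathcal C}(E\,\eta\cdot Y-s)=\Psi'(\xi+\eta)-\Psi'(\xi)\ge E\,\eta\cdot V'.\tag{3.3}$$

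If the claim failed, separation would give $\eta\in L^\infty_d$ and $\beta\in\mathbb R$ with $\sup_{\mathcal C}(E\,\eta\cdot Y-\beta s)<E\,\eta\cdot V'$. Since $s\ge0$ we may increase $\beta$ and assume $\beta>0$. Then $\eta/\beta$ violates (3.3). □

**Proof of Theorem 3.1:** We may assume $P(\xi\in Q)>0$.

*Step 1: one scenario.* Let $Y\sim\mu\in A$, and take $u$ from (2.2). Put

$$e=u(\xi)+u^*(Y)-\xi\cdot Y,\qquad \varphi(y)=\sup_{z\in Q}\big(y\cdot z-u(z)\big).$$

Then $e\ge0$ and $Ee=\Psi_\mu(\xi)-E\,\xi\cdot Y$. The function $\varphi$ is finite and convex, its slopes lie in $Q$, and $\varphi\le u^*$. Hence on $\{\xi\in Q\}$,

$$\varphi(y)\ge\varphi(Y)+\xi\cdot(y-Y)-e\qquad\text{for all }y\in\mathbb R^d.\tag{3.4}$$

Let $\omega_0,\dots,\omega_k\in\{\xi\in Q\}$. In this proof a subscript $j$ denotes evaluation at $\omega_j$. Apply (3.4) at $\omega_j$ with $y=Y_{j+1}$ for $j<k$, at $\omega_k$ with $y=Y_0+w$, and once more at $\omega_0$ with $y=Y_0-w$. The sum of these inequalities gives

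$$(\xi_k-\xi_0)\cdot w\le c_{\xi,Y}+2\sum_je_j+\delta^2_w\varphi(Y_0).\tag{3.5}$$

Let $b_1,\dots,b_d$ be the unit vectors, and set

$$\Gamma_t=1_{\{|Y|_1\le2R\}}\sum_{l=1}^d\delta^2_{tb_l}\varphi(Y).$$

By the density bound and (2.1),

$$E\Gamma_t\le M\sum_{l=1}^d\int_{[0,2R]^d}\delta^2_{tb_l}\varphi\,dy\le\tfrac12\kappa\ell t^2.\tag{3.6}$$

Moreover

$$\Big(1-\frac{\mathbf 1\cdot Y_0}{2R}\Big)\,t\,|\xi_k-\xi_0|_\infty\le c_{\xi,Y}+2\sum_je_j+\Gamma_t(\omega_0).\tag{3.7}$$

If $\mathbf 1\cdot Y_0=|Y_0|_1\le2R$, this follows from (3.5) with $w=\pm tb_l$. Otherwise the left side is nonpositive, and the right side is nonnegative by (3.5) with $w=0$.

*Step 2: averaging.* Both $\Psi'$ and $\Psi''=\Psi-\Psi'$ are continuous, convex and law invariant. The subdifferential sum formula gives $V=V'+V''$ with $V'\in\partial\Psi'(\xi)$ and $V''\in\partial\Psi''(\xi)$.

The inequalities (3.6) and (3.7) are affine in $(Y,e,\Gamma_t)$. They therefore hold for the convex combinations $(\bar Y,\bar e,\bar\Gamma_t)$ given by Lemma 3.2. Along a suitable sequence of these combinations, $\bar Y\to V'$ and $\bar e\to0$ outside a null set which does not depend on $t$. Define $G_t=2\liminf\bar\Gamma_t$. Fatou's lemma yields (3.1), and (3.7) becomes

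$$\Big(1-\frac{\mathbf 1\cdot V'_0}{2R}\Big)\,t\,|\xi_k-\xi_0|_\infty\le c_{\xi,V'}+\tfrac12G_t(\omega_0).$$

Finally $V''\ge0$, and $(\xi,V'')$ is optimally coupled. Outside a further null set we thus have $\mathbf 1\cdot V_0'\le R$ and $c_{\xi,V'}\le c_{\xi,V}$. This proves (3.2). □

## 4 Regularity of optimal allocations

We write $|Df|$ for the total variation measure of $f$. The symbols $B_r,B_{2r},\dots$ denote concentric open balls.

**Theorem 4.1 (Regularity of optimal contracts)** *Let $\Psi_1,\dots,\Psi_n$ be risk measures, and let $\Psi_1$ be $M$-regular. Let $X\in L^p_d$ have a density which is locally bounded below by positive constants on an open set $U$. If $(\xi_i)$ is an optimal allocation of $X$, then $\xi_1=f(X)$ a.s. for a Borel function $f$ with the following properties. In the estimates $B_{4r}\subset U$ is a ball on which the density is at least $\lambda>0$, and $C$ depends only on $d,M,\lambda,r$.*

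*1) $f$ is locally bounded and locally of bounded variation on $U$, and*

$$\sup_{x,x'\in B_r}|f(x)-f(x')|+|Df|(B_r)\le C.\tag{4.1}$$

*2) The set of points of $U$ at which $f$ is discontinuous has $\mathcal H^{d-1}$-measure zero.*

*3) If $d=2$, then $f$ is continuous on $U$, and for distinct $x,x'\in B_r$,*

$$|f(x)-f(x')|\le C\Big(\log\frac{4r}{|x-x'|}\Big)^{-1/3}.\tag{4.2}$$

**Proof:** Take $V$, $\varphi_i$ and $\psi$ as in Section 2. Let $\Omega_1$ be a set of probability one on which (2.4) and (2.5) hold, and on which (3.2) holds for $\xi_1$, for all cubes with rational vertices and all integers $R$. Since each trader has nonnegative cycle sums on $\Omega_1$,

$$0\le c_{\xi_1,V}\le\sum_{i=1}^nc_{\xi_i,V}=c_{X,V}.\tag{4.3}$$

By (3.1) and Fatou's lemma we may also assume that $\liminf_{j}jG_{1/j}=0$ on $\Omega_1$, for each of these countably many pairs $(Q,R)$.

If two points of $\Omega_1$ give the same value of $X$, they give the same value of $V$. By (3.2) with $k=1$ they also give the same value of $\xi_1$. As the probability space is standard, $\xi_1=f(X)$ a.s. with $f$ Borel. We shrink $\Omega_1$ so that this identity holds on it, and choose a Borel set $S\subset X(\Omega_1)$ with $P(X\in S)=1$. Note that $U\setminus S$ is a Lebesgue null set.

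For $x\in S$ define the Bregman divergence

$$D_\psi(y,x)=\psi(y)-\psi(x)-\nabla\psi(x)\cdot(y-x)\ge0.$$

The following proposition controls the increments of $f$ by $D_\psi$.

**Proposition 4.2** *Let $B_{4r}$ be as in Theorem 4.1. There are constants $R$ and $C$, depending only on $d,M,\lambda,r$, such that $\psi$ is $R$-Lipschitz on $B_{3r}$ and the oscillation of $f$ on $S\cap B_{2r}$ is at most $C$. Further, for each $t>0$ there is a Borel function $\gamma_t\ge0$ with*

$$t\,|f(x')-f(x)|_\infty\le2D_\psi(x',x)+\gamma_t(x),\qquad x,x'\in S\cap B_{2r},\tag{4.4}$$

$$\int_{B_{2r}}\gamma_t\,dx\le Ct^2.\tag{4.5}$$

**Proof of Proposition 4.2:** *The gradient of $\psi$.* The convex function $\psi$ is finite a.e. on $B_{4r}$, hence everywhere on it. Since $V\ge0$ and $EV=\mathbf 1$, we have $\int_{B_{4r}}|\nabla\psi|\,dx\le d/\lambda$.

Let $x\in B_{3r}$ and $v\in\partial\psi(x)$. By monotonicity of $\partial\psi$ we have $|\nabla\psi(y)|\ge|v|/2$ for almost all $y$ with $|y-x|<r$ and $(y-x)\cdot v\ge\frac12|y-x||v|$. These $y$ fill a fixed fraction of a ball of radius $r$. So $|v|_1\le R$ for an integer $R=R(d,\lambda,r)$.

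*The oscillation of $f$.* Put $K=S\cap B_{2r}$. Let $Q$ be a rational cube, let $x'\in K$ with $f(x')\in Q$, and let $\omega\in\Omega_1$ with $X(\omega)\in K$ and $\xi_1(\omega)\in Q$. Then (3.2) and (4.3) give

$$t\,|f(x')-\xi_1(\omega)|_\infty\le16rR+G_t(\omega).\tag{4.6}$$

Choose $L_0>0$ such that the event $\{X\in K,\ |\xi_1|_\infty\le L_0\}$ has probability $\pi>0$. Suppose that $L=|f(x')|_\infty\ge2L_0$. Take $Q$ centered at $0$ with side between $2L$ and $3L$, and average (4.6) over this event. We obtain

$$tL/2\le16rR+3\kappa Lt^2/\pi.$$

The choice $t=\pi/(12\kappa)$ bounds $L$. Hence $\ell:=\sup_{x,x'\in K}|f(x)-f(x')|_\infty$ is finite.

If $\ell>0$, then $f(K)$ lies in a rational cube of side at most $2\ell$. Take the supremum over $x'$ in (4.6) and average over $\{X\in K\}$. This gives

$$t\ell/2\le16rR+2\kappa\ell t^2/P(X\in K).$$

With $t=P(X\in K)/(8\kappa)$ we get $\ell\le C$. From now on $Q$ is a fixed rational cube of side at most $C$ which contains $f(K)$.

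*Long cycles.* Let $x,x'\in K$, and let $x=x_0,x_1,\dots,x_k=x'$ be points of $K$. The cycle sum $c_{X,V}$ at corresponding points of $\Omega_1$ equals

$$\sum_{j=1}^k\nabla\psi(x_j)\cdot(x_j-x_{j-1})-\nabla\psi(x)\cdot(x'-x).$$

By convexity the $j$-th term of the sum is at most $\psi(2x_j-x_{j-1})-\psi(x_j)$. As $K$ is dense in $B_{2r}$, we can let the intermediate points tend to $y_j=x+\frac jk(x'-x)$. For large $k$ these upper bounds then add up to $\psi(y_{k+1})-\psi(y_1)$, which tends to $\psi(x')-\psi(x)$ as $k\to\infty$. The infimum of the cycle sums is therefore at most $D_\psi(x',x)$.

For $x\in K$ define

$$\gamma_t(x)=\sup_{x'\in K}\big(t\,|f(x')-f(x)|_\infty-2D_\psi(x',x)\big)\ge0.$$

This is a lower semicontinuous function of $(x,f(x),\nabla\psi(x))$, so it is Borel. It satisfies (4.4). By (3.2) and (4.3) we have $\gamma_t(X)\le G_t$ a.s. on $\{X\in K\}$. Thus $\int_K\gamma_t\,dx\le EG_t/\lambda\le Ct^2$. □

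**Continuation of the proof of Theorem 4.1:** It suffices to work in one ball $B_r$.

1) Let $0<|h|<r$, and apply (4.4) with $x'=x+h$ and $t=|h|$. Convexity gives $D_\psi(x+h,x)\le\delta^2_h\psi(x)$. By (2.1) on lines parallel to $h$ we have $\int_{B_r}\delta^2_h\psi\,dx\le C|h|^2$. Together with (4.5) this yields

$$\int_{B_r}|f(x+h)-f(x)|\,dx\le C|h|.$$

Hence $|Df|(B_r)\le C$.

2) For $y\in U$ let $o(y)$ be the limit, as $\rho\downarrow0$, of the $|\cdot|_\infty$-diameter of $f(S\cap B(y,\rho))$. Fix $\varepsilon>0$ and put $\Sigma=\{y\in B_r\mid o(y)>\varepsilon\}$. For $y\in\Sigma$ and $x\in S\cap B_{2r}$ there are points $x'\in S$ arbitrarily close to $y$ with $|f(x')-f(x)|_\infty\ge\varepsilon/2$. So (4.4) implies

$$\gamma_t(x)\ge t\varepsilon/2-2D_\psi(y,x).\tag{4.7}$$

At every $y\in B_r$, whether or not $\psi$ is differentiable there,

$$\frac{D_\psi(y,x)}{|x-y|}\le\frac{\psi(y)-2\psi(x)+\psi(2x-y)}{|x-y|}\longrightarrow0\qquad(x\to y,\ x\in S).\tag{4.8}$$

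Indeed, the directional derivative of $\psi$ at $y$ is positively homogeneous, and the difference quotients converge to it uniformly in the direction. (This is the semismoothness of convex functions; see Mifflin (1977).)

Fix $\delta>0$. By (4.8), $\Sigma$ is the increasing union of the sets

$$\Sigma_j=\{y\in\Sigma\mid D_\psi(y,x)\le\delta|x-y|\text{ for all }x\in S\text{ with }|x-y|<1/j\}.$$

Let $\rho<\min(r,1/j)$ and $t=8\delta\rho/\varepsilon$. By (4.7) we have $\gamma_t\ge2\delta\rho$ a.e. on the $\rho$-neighbourhood of $\Sigma_j$. By (4.5) this neighbourhood has volume at most $C\delta\rho/\varepsilon^2$. A maximal $\rho$-separated subset of $\Sigma_j$ therefore has at most $C\delta\varepsilon^{-2}\rho^{1-d}$ points. Letting $\rho\to0$ we obtain $\mathcal H^{d-1}(\Sigma_j)\le C\delta/\varepsilon^2$.

Hausdorff outer measure is continuous along increasing sequences of arbitrary sets. Letting $j\to\infty$ and then $\delta\to0$ gives $\mathcal H^{d-1}(\Sigma)=0$. Thus $o(y)=0$ for $\mathcal H^{d-1}$-almost all $y\in U$.

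Now redefine $f$ on $U$ as its componentwise upper limit along $S$. This changes $f$ only on a Lebesgue null set and preserves the bound on the oscillation. The new version is continuous wherever $o=0$. This proves 1) and 2).

3) It suffices to prove (4.2) for the original $f$ on $S\cap B_r$. Let $x',x''\in S\cap B_r$, $\rho=|x''-x'|$ and $a=f(x'')-f(x')\ne0$. Since $|a|\le C$, we may assume that $\rho$ is small in terms of $r$.

We first show that $\psi$ is almost affine in the direction $a$. Put $\hat\varphi=\sum_{i\ge2}\varphi_i$. For all $z,\hat z$ we have $\psi(z+\hat z)\le\varphi_1^*(z)+\hat\varphi^*(\hat z)$. By (2.4) equality holds for $(z,\hat z)=(f(x),x-f(x))$ with $x\in S$. Exchanging the shares of the first trader at $x'$ and $x''$ gives

$$\psi(x'+a)+\psi(x''-a)\le\psi(x')+\psi(x'').$$

Equivalently,

$$D_\psi(x'+a,x')+D_\psi(x''-a,x')\le D_\psi(x'',x')\le2R\rho.$$

By convexity $D_\psi(\cdot,x')\le2R\rho$ on the segments $[x',x'+a]$ and $[x'',x''-a]$. Choose orthonormal coordinates $(s,y)$ with origin $x'$ and first axis along $a$, and put $\ell=\min(|a|,r/2)$. Since $D_\psi(\cdot,x')$ is $2R$-Lipschitz on $B_{3r}$,

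$$D_\psi((s,0),x')\le4R\rho,\qquad|s|\le\ell.\tag{4.9}$$

Let $x=(s,y)\in S$ with $|s|\le\ell/2$ and $0<y<r/2$. The function

$$z\mapsto4R\rho+D_\psi(z,x)-D_\psi(z,x')$$

is affine, and by (4.9) it is nonnegative on $[-\ell,\ell]\times\{0\}$. Its value at the origin is thus at most twice its value at $(s,0)$. Using also $|x''-x'|=\rho$ we find

$$D_\psi(x',x)+D_\psi(x'',x)\le4D_\psi((s,0),(s,y))+C\rho.\tag{4.10}$$

On the other hand, for almost all $s$,

$$\int_0^{r/2}D_\psi((s,0),(s,y))\,\frac{dy}{y^2}=\int_0^{r/2}\frac{\partial}{\partial y}\,\frac{\psi(s,y)-\psi(s,0)}{y}\,dy\le2R.\tag{4.11}$$

Put $N=\log(1/\rho)$. The interval $[\sqrt\rho,r/2]$ contains at least $N/C$ non-overlapping intervals of the form $[h,2h]$. By (4.11), for one of them the mean of $D_\psi((s,0),(s,y))$ over the rectangle $[-\ell/2,\ell/2]\times[h,2h]$ is at most $Ch/N$. Also $\rho\le h\sqrt\rho\le Ch/N$.

Add (4.4) for $x'$ and for $x''$, and average over $x$ in this rectangle. By (4.10) and (4.5),

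$$t|a|\le C\Big(\frac hN+\frac{t^2}{\ell h}\Big).$$

The choice $t=h\sqrt{\ell/N}$ gives $|a|\le C(\ell N)^{-1/2}$. Since $\ell\ge|a|/C$, we conclude that $|a|^3\le C/N$. This is (4.2). □

The constants in Theorem 4.1 are uniform. So the compactness theorem for $BV$ functions and the Arzelà–Ascoli theorem restore a local form of the compactness known for $d=1$.

**Corollary 4.3** *Fix $d$, $M$, $\lambda$ and a ball $B_{4r}$. Consider all optimal contracts $f$ of $M$-regular traders, for arbitrary other traders and for all $X$ with a density that is at least $\lambda$ on $B_{4r}$. After subtraction of their means over $B_r$, these contracts form a relatively compact subset of $L^1(B_r)$. For $d=2$ they are relatively compact for uniform convergence on $B_r$.*

## 5 The common worst case scenario measure

We next show that the comonotonicity found in [KR] is nondegenerate when all traders are regular. No lower bound on the density of $X$ is needed.

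**Theorem 5.1 (Absolute continuity)** *Let $\Psi_1,\dots,\Psi_n$ be regular, and let $X\in L^p_d$ have a density. Let $(\xi_i)$ be an optimal allocation, $V$ a common subgradient, and $\varphi_i$ any proper lsc convex functions satisfying (2.4).*

*1) The law $\mu_0$ of $V$ is absolutely continuous. Hence a.s. $\xi_i=\nabla\varphi_i(V)=f_i(X)$, where $f_i=\nabla\varphi_i\circ\nabla\psi$.*

*2) Almost surely the Hessians $T_i=D^2\varphi_i(V)$ exist, their sum is invertible, and $f_i$ is differentiable at $X$ relative to its domain, with*

$$Df_i(X)=T_i\,(T_1+\dots+T_n)^{-1}.\tag{5.1}$$

*In particular $Df_i(X)$ is diagonalizable with eigenvalues in $[0,1]$.*

**Proof:** 1) Fix a cube $Q$ and $R>0$, and let $F=\{\xi_1,\dots,\xi_n\in Q,\ |V|_1\le R\}$, with the null sets of Theorem 3.1 removed. Let $G^i_t$ belong to trader $i$, and put $G_t=\sum_iG_t^i$.

Suppose that $\omega,\omega'\in F$ and $|V(\omega')-V(\omega)|_1\le t/4$. Then (3.2) with $k=1$ gives $|\xi_i(\omega')-\xi_i(\omega)|_\infty\le2G^i_t(\omega)/t$. Summing over $i$ we obtain

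$$P\big(F\cap\{|V-V(\omega)|_1\le t/4\}\big)\le P\big(|X-X(\omega)|_\infty\le2G_t(\omega)/t\big).\tag{5.2}$$

By (3.1) and Fatou's lemma, for almost every $\omega$ the ratio $G_t(\omega)/t^2$ stays bounded along some sequence $t\to0$. Also $X(\omega)$ is a.s. a Lebesgue point of the density of $X$. Along this sequence the right side of (5.2) is therefore $O(t^d)$.

Thus the measure $\nu=P(F\cap\{V\in\cdot\})$ has a finite lower derivative w.r.t. Lebesgue measure at $\nu$-almost every point. Such a measure is absolutely continuous (Mattila (1995, Theorem 2.12)). Letting $Q$ and $R$ increase proves 1).

2) By Alexandrov's theorem (Villani (2009, Theorem 14.25)), at almost every point $v$ of its domain a convex function $\varphi$ satisfies

$$\partial\varphi(v+w)\subset\nabla\varphi(v)+D^2\varphi(v)w+o(|w|).$$

Since $X$ and $V$ have densities, this applies a.s. to $\psi$ at $X$ and to every $\varphi_i$ at $V$. The chain rule gives $Df_i(X)=T_iD^2\psi(X)$. As $\partial\psi$ is the inverse of $\partial(\sum_i\varphi_i)$, it also gives $TD^2\psi(X)=I$ for $T=\sum_iT_i$. This proves (5.1). Finally $T_iT^{-1}$ is similar to the symmetric matrix $T^{-1/2}T_iT^{-1/2}$, which lies between $0$ and $I$. □

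For smooth expected utilities (5.1) is the risk tolerance formula of Wilson (1968), whose matrix form appears in Aloqeili et al. (2014). Here it is obtained without any smoothness or strict convexity of the risk measures.

For real risks and spectral risk measures, each layer of $X$ is carried by a single trader unless there is a tie. This has the following counterpart.

**Corollary 5.2** *Let $\Psi_i=\Psi_{\mu_i}$ be max-correlation risk measures with bounded scenario densities $m_i$. Let $X$ have a density, and let $(f_i(X))$ be an optimal allocation. Then the common subgradient $V$ is unique. If the sets $\{m_i=m_j>0\}$, $i\ne j$, are Lebesgue null, then a.s. at most one of the matrices $Df_i(X)$ is invertible.*

**Proof:** Take $u_i$ from (2.2) for $\xi_i=f_i(X)$ and $\mu_i$, and put $\varphi_i=u_i^*$. Let $V$ be any common subgradient. Lemma 3.2, convexity and Fatou's lemma give $E\varphi_i(V)\le\int\varphi_i\,d\mu_i$. Positive homogeneity gives $E\,\xi_i\cdot V=\Psi_{\mu_i}(\xi_i)$. Hence Fenchel's inequality for $(\xi_i,V)$ is a.s. an equality. So (2.4) holds with these $\varphi_i$, which do not depend on $V$, and (2.5) shows that $V$ is unique.

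Let $N_i$ be the set where $D^2\varphi_i$ exists and is invertible. A point of $N_i$ shares its gradient with no other point, since otherwise $\varphi_i$ would be affine between the two. The map $\nabla\varphi_i$ carries both $\mu_0$ and $\mu_i$ to the law of $\xi_i$. Hence $\mu_0=\mu_i$ on $N_i$. On $N_i\cap N_j$ the density of $\mu_0$ thus equals both $m_i$ and $m_j$, so $\mu_0(N_i\cap N_j)=0$. The claim follows from (5.1). □

## 6 Examples and Remarks

For a bounded vector $\xi$ define

$$\pi_\xi(\eta)=\sup\big\{Eu(\eta-E\eta)-Eu(\xi-E\xi)\ \big|\ u\text{ convex and 1-Lipschitz}\big\}.$$

This functional is nonnegative, convex, law invariant and $2$-Lipschitz on $L^1_d$. It vanishes exactly when $\eta-E\eta$ is smaller than $\xi-E\xi$ in the convex order $\le_{\rm cx}$. The functional $\frac12\mathbf 1\cdot E\eta+\frac14\pi_\xi(\eta)$ is increasing. In the examples there are two traders, indexed by $+$ and $-$.

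### 6.1 General risk measures

**Proposition 6.1** *Let $X=(X^1,X^2)$ be uniform on $(0,1)^2$, and let $g$ be any bounded Borel function. There are two risk measures for which*

$$\xi_\pm=X/2\pm(g(X^2),0)$$

*is, up to constants, the only optimal allocation.*

**Proof:** Take $\Psi_\pm(\eta)=\mathbf 1\cdot E\eta+\frac14\pi_{\xi_\pm}(\eta)$. After a transfer of constants, the optimal allocations are those with $\eta_\pm\le_{\rm cx}\xi_\pm$. Their second components sum to $X^2$ and have $L^2$-norms at most $\|X^2/2\|_2$. Hence both equal $X^2/2$.

By Strassen (1965) there is a martingale coupling from $\eta_\pm$ to a copy of $\xi_\pm$. It leaves the second component fixed, because the second moments agree. The conditional Jensen inequality now gives $\|\eta^1_\pm\mp g(X^2)\|_2\le\|X^1/2\|_2$. These two variables sum to $X^1$, so both equal $X^1/2$. □

### 6.2 Sharpness of the regularity theorem

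**Theorem 6.2** *In each of the following cases there are a bounded open set $U\subset\mathbb R^d$ and two risk measures such that, for $X$ uniform on $U$, the optimal allocation $(f(X),X-f(X))$ is unique up to constants and has the stated properties.*

*1) Let $d\ge2$ and $1\le b<\infty$. Both risk measures satisfy Definition 2.1 with $A=\{\mu\}$, except that the compactly supported density of $\mu$ is only in $L^b$. The contract $f$ jumps across a piece of a hyperplane.*

*2) Let $d\ge3$, $s<d-1$ and $b>1$. Both risk measures are regular. Every version of $f$ is discontinuous on a set of Hausdorff dimension greater than $s$, and $f\notin W^{1,b}_{\rm loc}(U)$.*

**Proof:** *Step 1: reduction to convex functions.* Suppose that $W$ is a bounded vector with a density, that $\varphi_\pm$ are finite convex functions on $\mathbb R^d$, and that $\xi_\pm=\nabla\varphi_\pm(W)$ and $X=\xi_++\xi_-$. Choose $\varepsilon>0$ so small that $Y=\frac12\mathbf 1+\varepsilon(W-EW)\ge0$, and let $\mu$ be the law of $Y$. Then

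$$\Psi_\pm(\eta)=\Psi_\mu(\eta)+\tfrac12\mathbf 1\cdot E\eta+\tfrac14\pi_{\xi_\pm}(\eta)$$

are risk measures. They are regular if the density of $W$ is bounded.

Every allocation has total risk at least $E\,X\cdot Y+\frac12\mathbf 1\cdot EX$, and $(\xi_\pm)$ attains this value. So after a transfer of constants any optimal allocation satisfies $\eta_\pm\le_{\rm cx}\xi_\pm$. This implies

$$\sum_\pm E\big(\varphi_\pm(W)+\varphi_\pm^*(\eta_\pm)-W\cdot\eta_\pm\big)\le0.$$

Hence $\eta_\pm=\nabla\varphi_\pm(W)=\xi_\pm$.

It suffices to construct $W$ and $\varphi_\pm$ for $d=2$ in case 1) and for $d=3$ in case 2). In higher dimensions one appends independent uniform coordinates $w'$ to $W$ and adds $|w'|^2/4$ to $\varphi_\pm$.

*Step 2: a general construction.* Let $h,g_1,g_2$ be $C^2$ functions on $\mathbb R^{d-1}$ with $g_1,g_2\ge0$ and $g=g_1+g_2>0$ a.e. Assume that for $|\tau|\le2$ the functions

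$$H_\pm(v,\tau)=h(v)-\tfrac12g_1(v)(\tau\mp1)^2-\tfrac12g_2(v)\tau^2$$

are strictly convex in $v$. Define convex functions on $\mathbb R^d$ by

$$\varphi_\pm(v,y)=\max_{|\tau|\le2}\big(\tau y+H_\pm(v,\tau)\big).$$

Put $\sigma=g_1/g$, with $\sigma=0$ on $\{g=0\}$. For $|z|<1$ and $y=g(v)z/2$ the maximum is attained at $\tau_\pm=z/2\pm\sigma(v)$. So $(\nabla_vH_\pm(v,\tau_\pm),\tau_\pm)$ is a subgradient of $\varphi_\pm$ at $(v,y)$. The sum of the two subgradients is

$$\Phi(v,z)=\Big(2\nabla h-\big(\tfrac{z^2}4+(1-\sigma)^2\big)\nabla g_1-\big(\tfrac{z^2}4+\sigma^2\big)\nabla g_2,\ \ z\Big).\tag{6.1}$$

This map is continuous, since $\nabla g_1=\nabla g_2=0$ on $\{g=0\}$. It is injective, since its first entry is a subgradient of the strictly convex function

$$v\mapsto\max_{0\le t\le1}\big(H_+(v,z/2+t)+H_-(v,z/2-t)\big).$$

Hence $\Phi$ maps $(-2,2)^{d-1}\times(-1,1)$ homeomorphically onto a bounded open set $U$. The image of $\{g=0\}$ is null, because $\Phi=(2\nabla h,z)$ there. On $\{g>0\}$ the map is $C^1$, and its Jacobian determinant is that of the positive semidefinite matrix

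$$J=2D^2h-\big(\tfrac{z^2}4+(1-\sigma)^2\big)D^2g_1-\big(\tfrac{z^2}4+\sigma^2\big)D^2g_2+2g\,\nabla\sigma\otimes\nabla\sigma.\tag{6.2}$$

Here $g\nabla\sigma=(1-\sigma)\nabla g_1-\sigma\nabla g_2$.

Let $X$ be uniform on $U$, and put $(v,z)=\Phi^{-1}(X)$ and $W=(v,g(v)z/2)$. By the change of variables formula $W$ has the density

$$\frac{2\det J}{|U|\,g(v)}\qquad\text{on }\{v\in(-2,2)^{d-1},\ |y|<g(v)/2\}.\tag{6.3}$$

Step 1 applies, and the last component of the contract of trader $+$ is

$$f^d(x)=x_d/2+\sigma(v),\qquad x=\Phi(v,z).\tag{6.4}$$

*Step 3: proof of 1).* Let $d=2$ and $\beta>2b$. Take $g_1=\max(v,0)^\beta$, $g_2=\max(-v,0)^\beta$ and $h=5|v|^\beta$. The convexity assumption holds. By (6.1), $x_1$ has the sign of $v$, so

$$f^2(x)=x_2/2+1_{\{x_1>0\}}.$$

The density (6.3) is at most $C|v|^{-2}$ on $\{|y|<|v|^\beta/2\}$. It therefore belongs to $L^b$.

*Step 4: proof of 2).* Let $d=3$, $0<\theta<1/2$, $0<\delta<1$ and $m=2+4/\delta$. Let $Z\subset[0,1]$ be the Cantor set obtained by repeatedly keeping the two outer subintervals of relative length $\theta$. On a gap $(a,a')$ of $Z$ put $\rho(t)=(t-a)(a'-t)/(a'-a)$. Elsewhere put $\rho(t)=\operatorname{dist}(t,Z)$. Off $Z$ we have $|\rho'|\le1$ and $\rho|\rho''|\le1/2$. Choose $k$ with $k''=\rho^\delta$, and set

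$$g_1=\rho(v_1)^{2+\delta},\qquad g_2=|v_2|^m,\qquad h=\Lambda\big(k(v_1)+|v_2|^m\big).$$

These functions are $C^2$, and

$$|g_1''|\le C\rho^\delta,\qquad (g_1')^2\le Cg_1\rho^\delta,\qquad (g_2')^2\le Cg_2|v_2|^{m-2}.$$

For large $\Lambda$ the convexity assumption of Step 2 holds. The diagonal entries of (6.2) are at most $C\rho^\delta$ and $C|v_2|^{m-2}$. Hence

$$\det J\le C\rho^\delta|v_2|^{m-2}=C\,g_1^{\delta/(2+\delta)}g_2^{2/(2+\delta)}\le Cg.$$

So the density (6.3) is bounded, and both risk measures are regular.

The function $\sigma$ is continuous on $\{g>0\}$. It equals $1$ for $v_1\notin Z$, $v_2=0$, and it equals $0$ for $v_1\in Z$, $v_2\ne0$. Every neighbourhood of a point of $Z\times\{0\}$ thus contains open sets on which $\sigma>3/4$ and open sets on which $\sigma<1/4$. By (6.4) every version of $f$ is discontinuous on

$$\Phi\big(Z\times\{0\}\times(-1,1)\big)=2\Lambda k'(Z)\times\{0\}\times(-1,1).$$

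By scaling, $k'(Z)$ is a Cantor set of the same type with ratio $\theta^{1+\delta}$. The set of discontinuities therefore has dimension at least

$$1+\frac{\log2}{(1+\delta)\log(1/\theta)}.$$

This tends to $2$ as $\delta\to0$ and $\theta\to1/2$.

It remains to consider $W^{1,b}$. Let $I$ be a gap of $Z$ of length $a$. The interval $I'=2\Lambda k'(I)$ has length $ca^{1+\delta}$. The coordinate $x_1$ is strictly increasing in $v_1$ and equals $2\Lambda k'(v_1)$ for $v_1\in Z$. Hence $x_1\in I'$ if and only if $v_1\in I$.

For such $x_1$ we have $\sigma=1$ at $x_2=0$. By (6.1), $|x_2|\le C_0\,g_2^{(m-1)/m}$. At $x_2=C_0a^2$ we thus have $g_2\ge a^{2m/(m-1)}\ge a^{2+\delta}\ge g_1$, and so $\sigma\le1/2$. For small $a$ the disjoint boxes $I'\times[0,C_0a^2]\times[-\frac12,\frac12]$ lie in a fixed compact subset of $U$. By Hölder's inequality each contributes at least $ca^{1+\delta-2(b-1)}$ to $\int|\partial_2f^3|^b\,dx$.

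There are $2^j$ gaps of length $(1-2\theta)\theta^j$. So the integral diverges if $2\theta^{1+\delta-2(b-1)}\ge1$. This holds for $\delta<b-1$ and $\theta$ close to $1/2$. □

### 6.3 Remarks

1) The proof of Theorem 4.1 uses monotonicity and cash invariance only for the first trader. The others may use arbitrary continuous, convex, law invariant functionals, such as the expected risk functionals of [KR, Section 7.2], with optimality understood as in (1.1).

2) Optimal allocations exist, for example, if $1<p<\infty$ and there are $c>0$ and $C$ with

$$\Psi_i(\xi)\ge\mathbf 1\cdot E\xi+c\,\|(\xi-E\xi)_+\|_p-C\qquad\text{for all }i\text{ and }\xi.$$

Indeed, normalize a minimizing sequence by $E\xi_i=EX/n$. The positive parts of the shares are bounded in $L^p_d$. So are the negative parts, because the shares sum to $X$. A weak limit point is then optimal. The condition is compatible with regularity: it holds for any proper mixture of a regular risk measure with a mean-semideviation risk measure of order $p$.

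3) Theorem 4.1 shows that $Df$ has no jump part. We do not know whether it can have a Cantor part, nor whether the modulus in (4.2) is best possible.
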